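\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\fnorm}[1]{\left\|#1\right\|_{\mathrm{F}}}

\title{Naive feedbacks for weakly coupled systems: sharp a priori estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weakly coupled LQ problems and ask, following Koltai and Junge, whether the costs of the subsystems can be chosen such that the optimal feedback of the uncoupled system stabilizes the coupled one. The number and the dimensions of the subsystems are arbitrary; their matrices have norm at most one and distance at least $\tau$ from unstabilizability. Our main result is that, in continuous time, the coupling strength up to which suitable quadratic costs always exist is $\exp(-\gamma/\tau^2+\bigo(1/\tau))$, with an explicit constant $\gamma\approx0.4487$, although the coupled system is stabilizable at every strength below $\tau$. Unit weights achieve this exponent, and for two chains of about $\tau^{-2}$ integrators one fixed coupling of this size defeats all weights. For unit weights we also obtain a priori estimates, sharp in the leading exponent, for the optimal value function, the stability radius and the separation. The threshold is determined in discrete time as well.
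\end{abstract}

% === INTRO ===
\section{Introduction}

The simplest way to control a network of weakly coupled subsystems is to ignore the coupling and to solve one optimal control problem per subsystem. Koltai and Junge~\cite{KJ} call the result the \emph{naive feedback}. For linear quadratic (LQ) problems they estimate how the optimal value function reacts to the coupling, and they give examples in which a weak coupling destabilizes the naive closed loop. Their estimates are a posteriori: they involve the solution of the Riccati equation, and the separation or the stability radius of the closed loop matrix. At the end of their paper they ask whether the cost functions can be defined such that the naive feedback still steers the coupled system close to the target.

We determine how far this idea can be taken for LQ problems. Clearly, no cost function helps if the coupling destroys stabilizability. We therefore assume that the subsystems have distance at least $\tau$ from unstabilizability, and we normalize their matrices to have norm at most one. Then the coupled problem has a finite optimal value function for every coupling of norm below $\tau$. One might hope that well chosen costs make the naive feedback work on a comparable range, especially if they may depend on the coupling. This is far from true. Over subsystems of arbitrary dimension, the range which can be guaranteed ends at
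\[
\exp\big(-\gamma/\tau^{2}+\bigo(1/\tau)\big),\qquad \gamma\approx0.4487,
\]
and unit weights already reach this exponent.

Section~\ref{sec:setting} fixes the setting and the constant $\gamma$. In Section~\ref{sec:apriori} we bound the a posteriori quantities of~\cite{KJ}, for unit weights, in terms of $\tau$ alone. Section~\ref{sec:example} contains the main construction, two subsystems and one coupling for which every naive feedback fails. The two bounds are matched in Section~\ref{sec:sharp}, and Section~\ref{sec:discrete} treats discrete time. Earlier work is discussed next to the corresponding results, and three auxiliary proofs are given in the appendix.

% === SETTING ===
\section{Naive feedbacks and the distance to unstabilizability}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\C_+$ for the open right half plane, $\D$ for the open unit disc and $dS$ for the area element. The letter $C$ denotes positive absolute constants which may change from line to line.

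Consider the real system
\begin{equation}\label{eq:sys}
\dot x=(A+\delta A)x+Bu,\qquad A=\mathrm{diag}(A_1,\ldots,A_k),\quad B=\mathrm{diag}(B_1,\ldots,B_k),
\end{equation}
where $(A,B)$ is stabilizable and the \emph{coupling} $\delta A$ has zero diagonal blocks. The running cost is $x^TQx+u^TRu$, with block diagonal, symmetric positive definite (spd) weights $Q$ and $R$. For $\delta A=0$ the optimal value function is $V(x)=x^TPx$, where $P=P(A)$ is the spd solution of
\begin{equation}\label{eq:ric}
A^TP+PA-PBR^{-1}B^TP+Q=0.
\end{equation}
The naive feedback is $u=-R^{-1}B^TPx$, and $A_{cl}=A-BR^{-1}B^TP$ is stable. This feedback stabilizes~\eqref{eq:sys} if $A_{cl}+\delta A$ is stable too. A sufficient condition is $\|\delta A\|<r(A_{cl})$, where
\[
r(A_{cl})=\Big(\sup_{\omega\in\R}\|(i\omega I-A_{cl})^{-1}\|\Big)^{-1}
\]
is the complex stability radius~\cite{HP}. The sensitivity estimates in~\cite{KJ} further use the separation $\sep(A_{cl},-A_{cl}^T)=\min_{\fnorm{X}=1}\fnorm{A_{cl}^TX+XA_{cl}}$.

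The \emph{distance to unstabilizability} (cf.~\cite{Eis}) is
\[
d(A,B)=\min_{\Re s\ge0}\sigma_{\min}\big([A-sI,\ B]\big).
\]
It is positive exactly for stabilizable pairs, and $d(A+\delta A,B)\ge d(A,B)-\|\delta A\|$.

\begin{definition}[Coupling threshold]\label{def:threshold}
Let $0<\tau\le1$. A pair $(A,B)$ is $\tau$-stabilizable if $\|A\|\le1$, $\|B\|\le1$ and $d(A,B)\ge\tau$. We denote by $\ep_*(\tau)$ the supremum of all $\ep$ with the following property: for every system~\eqref{eq:sys} with $\tau$-stabilizable subsystems and $\|\delta A\|\le\ep$ there are block diagonal spd weights $Q$, $R$ whose naive feedback stabilizes~\eqref{eq:sys}.
\end{definition}

The number and the dimensions of the subsystems are not restricted, and the weights may depend on $\delta A$. Note that a block diagonal pair is $\tau$-stabilizable if and only if its blocks are.

The constant $\gamma$ is the maximum of a Green potential. For $s,w\in\C_+$ let
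\[
\Lambda(s,w)=\log\left|\frac{s+\bar w}{s-w}\right|>0,\qquad
\psi(s)=\frac1\pi\int_{\D\cap\C_+}\Lambda(s,w)\,dS(w).
\]
Further, put $U(s)=|s|^2$ for $|s|\le1$ and $U(s)=1+2\log|s|$ for $|s|\ge1$. The following facts are proved in the appendix.

\begin{proposition}\label{prop:potential}\quad
\begin{enumerate}[a)]
\item In $\C_+$, the function $\psi+U/2$ is the Poisson integral of the values of $U/2$ on the imaginary axis.
\item The function $\psi$ attains its maximum $\gamma$ over $\C_+$ at a real point $s_*\in(0,1]$, and
\[
\psi(s)=\frac1\pi\Big(s+(1+s^2)\arctan s+2\int_0^s\frac{\arctan t}{t}\,dt\Big)-s^2,\qquad 0<s\le1.
\]
\end{enumerate}
\end{proposition}

Evaluating this formula gives $s_*\approx0.743$ and $\gamma\approx0.4487$. No proof uses these numerical values.

% === A PRIORI ===
\section{A priori estimates --- continuous time}\label{sec:apriori}

The block structure plays no role in this section.

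\begin{theorem}\label{thm:upper}
Let $(A,B)$ be $\tau$-stabilizable, and let $Q=I$, $R=I$. Then, in every dimension,
\[
\max\Big\{\|P\|,\ \frac1{r(A_{cl})^{2}},\ \frac1{\sep(A_{cl},-A_{cl}^T)}\Big\}\le\exp\Big(\frac{2\gamma}{\tau^2}+\frac C\tau\Big).
\]
\end{theorem}

We need two lemmas. Put
\[
G(s)=\begin{pmatrix}A^T-sI\\ B^T\end{pmatrix},\qquad J=\begin{pmatrix}I\\0\end{pmatrix},\qquad \sigma(s)=\sigma_{\min}(G(s)),
\]
and $G^+=(G^*G)^{-1}G^*$ wherever $\sigma>0$. As usual, $\bar\partial=\partial/\partial\bar s$, and $\Delta$ is the Laplacian.

\begin{lemma}\label{lem:curv}
Fix a vector $\xi$, and let $\eta=G^+\xi$ and $\rho=\xi-G\eta$ on the set where $\sigma>0$. Then
\[
|\bar\partial\eta|\le\frac{|J^T\rho|}{\sigma^2},\qquad\text{and}\qquad
\Delta\log|\rho|\ge-\frac{2}{\sigma^2}\,\frac{|J^T\rho|^2}{|\rho|^2}\quad\text{where }\rho\ne0.
\]
\end{lemma}
\begin{proof}
Applying $\bar\partial$ to $G^*(\xi-G\eta)=0$ gives $G^*G\,\bar\partial\eta=-J^T\rho$, hence the first claim.

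For the second, fix $s_0$ with $\rho(s_0)\neq0$. Let $L=JG^+(s_0)$, and for $s$ near $s_0$ define the row vectors
\[
w_0=\rho(s_0)^*/|\rho(s_0)|,\qquad w(s)=w_0\big(I-(s-s_0)L\big)^{-1}.
\]
Since $G(s)=(I-(s-s_0)L)G(s_0)$ and $w_0G(s_0)=0$, we have $wG=0$. Thus $|w\xi|=|w\rho|\le|w||\rho|$, with equality at $s_0$. So $\log|\rho|+\log|w|-\log|w\xi|$ has a local minimum at $s_0$. Its last term is harmonic near $s_0$, whence $\Delta\log|\rho|\ge-\Delta\log|w|$ at $s_0$. From $Lw_0^*=0$ we get
\[
|w(s)|^2=1+|s-s_0|^2|w_0L|^2+\bigo(|s-s_0|^3).
\]
Therefore $\Delta\log|w|=2|w_0L|^2\le2|w_0J|^2/\sigma^2$ at $s_0$, which is the claim.
\end{proof}

The second lemma shows that the transient of the closed loop lasts only for a time logarithmic in $\|P\|$. Its proof, a variant of Datko's argument~\cite{Dat}, is in the appendix.

\begin{lemma}\label{lem:decay}
In the situation of Theorem~\ref{thm:upper} let $T=8\tau^{-2}\log\big(4(1+\|P\|)/\tau\big)$. Then
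\[
\|e^{tA_{cl}}\|\le\min\big\{\sqrt{3\|P\|},\ e^{-\tau^2(t-T)/8}\big\},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $z=(x,u)$ be the optimal state and control starting from $x_0$. Write $p=Px$, $p_0=Px_0$ and $V=V(x_0)=\int_0^\infty|z|^2dt$. By~\eqref{eq:ric},
\begin{equation}\label{eq:costate}
\dot p+A^Tp=-x,\qquad B^Tp=-u.
\end{equation}
The Laplace transforms $\hat p$ and $\hat z$ are strictly proper rational functions without poles in $\overline{\C_+}$. With $\xi=Jp_0$, equation~\eqref{eq:costate} becomes
\[
\xi=G(s)\hat p(-s)+\hat z(-s),\qquad s\in i\R.
\]
Take $\eta$ and $\rho$ from Lemma~\ref{lem:curv}. Since $|\rho|$ is the distance from $\xi$ to the range of $G$,
\begin{equation}\label{eq:boundary}
|\rho(s)|\le|\hat z(-s)|,\qquad \eta(s)=\hat p(-s)+G^+(s)\hat z(-s),\qquad s\in i\R.
\end{equation}
We extend the bound on $\rho$ into $\C_+$, and then recover $p_0$ from $\eta$.

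\emph{Step 1: a potential.} On $\overline{\C_+}$ we have
\begin{equation}\label{eq:sigma}
\sigma(s)\ge\max\{\tau,|s|-1\}\ge\tau(1+|s|)/3.
\end{equation}
Let $\kappa(t)=\max\{\tau,t-1\}^{-2}$ and $\Psi(s)=\frac1\pi\int_{\C_+}\Lambda(s,w)\kappa(|w|)\,dS(w)$. For $s=|s|e^{i\theta}$ and $q=\min\{t/|s|,|s|/t\}$, the expansion
\[
\Lambda(s,te^{i\phi})=\sum_{l\ge1}\frac{q^l}{l}\big(\cos l(\theta-\phi)-(-1)^l\cos l(\theta+\phi)\big)
\]
shows that $\int_{-\pi/2}^{\pi/2}\Lambda(s,te^{i\phi})\,d\phi\le4\sum_l q^l/l^2\le7q$. Moreover, $\int_1^2t\kappa(t)\,dt\le4/\tau$, $t\kappa(t)\le4/t$ for $t\ge2$, and $\int_0^\infty q\,dt/t=2$. Hence
\begin{equation}\label{eq:Psi}
0\le\Psi(s)\le\frac{\psi(s)}{\tau^2}+\frac7\pi\int_1^\infty q\,t\kappa(t)\,dt\le\frac\gamma{\tau^2}+\frac C\tau=:\Psi_0 .
\end{equation}
As $\kappa$ is Lipschitz, $\Psi$ is $C^2$ in $\C_+$, and $\Delta\Psi=-2\kappa(|s|)$.

\emph{Step 2: the maximum principle.} By Lemma~\ref{lem:curv} and~\eqref{eq:sigma}, $\log|\rho|-\Psi$ is subharmonic in $\C_+$ (at zeros of $\rho$ the sub-mean inequality is trivial). Thus $|\rho|^2e^{-2\Psi}$ is subharmonic, and it is bounded by $|\xi|^2$. By~\eqref{eq:boundary} it is dominated by the Poisson integral of $|\hat z(-i\omega)|^2$. The Poisson kernel is at most $1/(\pi\Re s)$, and $\int_\R|\hat z(i\omega)|^2d\omega=2\pi V$. Consequently,
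\begin{equation}\label{eq:rho}
|\rho(s)|\le e^{\Psi_0}\sqrt{2V/\Re s},\qquad s\in\C_+.
\end{equation}

\emph{Step 3: the bound on $P$.} Apply Stokes' formula $\oint\eta\,ds=2i\int\bar\partial\eta\,dS$ to the right half disc of radius $\ell$, and let $\ell\to\infty$. Since $\eta(s)=-p_0/s+\bigo(|s|^{-2})$, the arc contributes $-i\pi p_0$. Since $\hat p(s)=p_0/s+\bigo(|s|^{-2})$, Cauchy's theorem gives $\int_{-\ell}^\ell\hat p(-i\omega)\,d\omega\to\pi p_0$. The diameter is traversed downwards, so~\eqref{eq:boundary} yields
\[
-2\pi p_0=\int_\R G^+(i\omega)\hat z(-i\omega)\,d\omega+2\int_{\C_+}\bar\partial\eta\,dS .
\]
By~\eqref{eq:sigma} and the Cauchy--Schwarz inequality, the first integral has norm at most $C\sqrt V/\tau$. By Lemma~\ref{lem:curv}, \eqref{eq:sigma} and~\eqref{eq:rho}, the second has norm at most
\[
\frac{9e^{\Psi_0}\sqrt{2V}}{\tau^2}\int_{\C_+}\frac{dS(s)}{\sqrt{\Re s}\,(1+|s|)^2}\le\frac{Ce^{\Psi_0}\sqrt V}{\tau^2}.
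\]
So $|Px_0|^2\le C\tau^{-4}e^{2\Psi_0}\,x_0^TPx_0$ for all $x_0$. This means $\|P\|\le C\tau^{-4}e^{2\Psi_0}$, which is the asserted bound on $P$.

\emph{Step 4: stability radius and separation.} By Step~3, $T\le C\tau^{-4}$ in Lemma~\ref{lem:decay}. The matrix $Y=\int_0^\infty e^{tA_{cl}^T}e^{tA_{cl}}dt$ satisfies $Y\le P$. Splitting the integrals at $T$, we obtain
\begin{equation}\label{eq:rY}
\frac1{r(A_{cl})}\le\sup_{|y|=1}\int_0^\infty|e^{tA_{cl}}y|\,dt\le\sqrt{T\|Y\|}+\frac8{\tau^2}
\end{equation}
and
\[
\frac1{\sep(A_{cl},-A_{cl}^T)}\le\int_0^\infty\|e^{tA_{cl}}\|^2dt\le3T\|P\|+\frac4{\tau^2}.
\]
The powers of $1/\tau$ are absorbed by $e^{C/\tau}$.
\end{proof}

\begin{remark}\quad
\begin{enumerate}[a)]
\item For discrete time systems bounded away from uncontrollability, Tsiamis and Pappas~\cite[Theorem~5]{TP} bound the inverse controllability Gramian a priori; see~\cite{TZMMP} for the LQ problem. These bounds are exponential in the controllability index, which can equal the dimension.
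\item Lemma~\ref{lem:curv} is a curvature estimate for the family of subspaces $\mathrm{ran}\,G(s)$. Controlling curvature by a bounded potential is an idea from the corona problem. Treil and Wick~\cite[Theorem~0.6]{TW} use it to construct bounded analytic left inverses. With the potential $\Psi$, their theorem gives a left inverse of $G$ of norm $e^{2\Psi_0}$, up to powers of $1/\tau$. So the order $\tau^{-2}$ of the exponent is accessible from their work. The sharp constant requires the factor $e^{\Psi_0}$ of~\eqref{eq:rho}. In a similar way, the maximum of a potential is the sharp exponent for the ground state energy of the Dirichlet Pauli operator~\cite{HS}.
\end{enumerate}
\end{remark}

% === EXAMPLE ===
\section{A weak coupling which destabilizes every naive feedback}\label{sec:example}

\begin{example}\label{ex:chain}
Let $A_\circ\in\R^{n\times n}$ and $B_\circ\in\R^{n\times1}$ describe the chain of integrators
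\[
\dot x_{j-1}=\sqrt{j/n}\;x_j\quad(j=1,\ldots,n-1),\qquad \dot x_{n-1}=u.
\]
Then $\|A_\circ\|\le1$, $\|B_\circ\|=1$ and $A_\circ A_\circ^T+B_\circ B_\circ^T=A_\circ^TA_\circ+I/n$. Hence, for all $s\in\C$,
\begin{equation}\label{eq:ccr}
[A_\circ-sI,\ B_\circ][A_\circ-sI,\ B_\circ]^*=(A_\circ-sI)^*(A_\circ-sI)+I/n,
\end{equation}
and the pair is $n^{-1/2}$-stabilizable.
\end{example}

Up to scaling, $A_\circ$ is a truncation of the annihilation operator of quantum mechanics, and~\eqref{eq:ccr} is its commutation relation. The corresponding coherent states are the vectors $v(s)$ with entries
\[
v_j(s)=\frac{(\sqrt n\,s)^j}{\sqrt{j!}},\qquad j=0,\ldots,n-1.
\]
A vector $y$ satisfies $(sI-A_\circ)y\in\mathrm{ran}\,B_\circ$ if and only if $y=y_0v(s)$.

Let $n\ge2$ be even. Define $a\in\R^n$ by $a_j=(-1)^{j/2}$ for even $j$ and $a_j=0$ for odd $j$, and put $\chi(s)=a^Tv(s)$. On the imaginary axis this polynomial is almost as large as $|v|$.

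\begin{lemma}\label{lem:chi}
For $s\in\C$ and $\omega\in\R$ it holds that
\[
|v(s)|\le e^{nU(s)/2},\qquad \chi(i\omega)\ge\frac{e^{nU(i\omega)/2}}{4n\max\{1,\omega^2\}}.
\]
\end{lemma}
\begin{proof}
We have $|v(s)|^2=\sum_{j<n}(n|s|^2)^j/j!$. This is at most $e^{n|s|^2}$, and at most $|s|^{2n}e^n$ if $|s|\ge1$, which proves the first claim.

The last term of the sum is $|s|^{2n-2}n^n/n!\ge|s|^{2n-2}e^n/(e\sqrt n)$. Also, $e^{-y}\sum_{j<n}y^j/j!$ decreases in $y\ge0$. Using the first fact for $|s|\ge1$ and both facts for $|s|\le1$, we get
\[
|v(s)|^2\ge\frac{e^{nU(s)}}{e\sqrt n\max\{1,|s|^2\}}.
\]
Finally, $\chi(i\omega)=\sum_{j\text{ even}}|v_j(i\omega)|$ and $|v_j(i\omega)|\le\sqrt n|\omega||v_{j-1}(i\omega)|$. Thus $|v(i\omega)|\le(1+\sqrt n|\omega|)\chi(i\omega)$, and the second claim follows.
\end{proof}

We couple two copies of Example~\ref{ex:chain} by
\begin{equation}\label{eq:coupling}
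\delta A=\ep\begin{pmatrix}0&bc^T\\ bc^T&0\end{pmatrix},\qquad
b=e^{-ns_*^2/2}\,v(s_*),\qquad c=\frac{(A_\circ^T-s_*I)a}{2\sqrt n}.
\end{equation}
The vectors $b$ and $c$ are real and have norm at most one, so $\|\delta A\|\le\ep$.

The lower bound applies to more than naive feedbacks. By a \emph{local controller} we mean a linear time invariant controller, static or dynamic, which computes the input of one subsystem from the state of that subsystem.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $n\ge2$ be even and $0<\ep\le1$. Close each of the two subsystems by a local controller, and let $N\ge2n$ be the total dimension of the closed loop. If the closed loop has no eigenvalue in $\C_+$, both without and with the coupling~\eqref{eq:coupling}, then
\[
\ep\le N^{C_0}e^{-\gamma n}.
\]
\end{theorem}

The two controllers may be different, may depend on the coupling, and may have arbitrarily large gains. Nothing is assumed about coupling strengths between $0$ and $\ep$.

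As in simultaneous stabilization~\cite{Blo}, we translate stability into the statement that a rational function omits a value. For a rational function $f\not\equiv0$ let
\[
M_t(f)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|f(te^{i\phi})|\,d\phi\Big).
\]
The next lemma is proved in the appendix. It rests on a device from value distribution theory: multiple zeros of a function $h$ are zeros of the logarithmic derivative of $1-h$.

\begin{lemma}\label{lem:omit}
Let $f\not\equiv0$ and $g$ be rational functions without poles in $\D$, with $|f(0)|\le1$ and $g(0)=1$. Suppose that $f$ has at most $n$ zeros in $\D$, and that $1-f^2g$ has no zeros in $\D$ and degree at most $N$, where $N\ge\max\{n,2\}$. If
\[
\mu:=\log\frac{M_1(f)}{M_{1/2}(f)}\ge72\log N,
\]
then $M_1(f)\le3N^{72n/\mu}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal A_1$, $\mathcal A_2$ be the closed loop matrices of the subsystems and $\mathcal A$ that of the coupled system. We extend $b$, $c$ and $v(s_*)$ by zeros on the controller states. With $h_i(s)=c^T(sI-\mathcal A_i)^{-1}b$ we have
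\begin{equation}\label{eq:det}
\frac{\det(sI-\mathcal A)}{\det(sI-\mathcal A_1)\det(sI-\mathcal A_2)}=1-\ep^2h_1(s)h_2(s).
\end{equation}
This function has degree at most $N$, and neither zeros nor poles in $\C_+$.

First we find a factor of $h_i$ which no controller can remove. Let $X(s)$ consist of the $n$ plant components of $(sI-\mathcal A_i)^{-1}v(s_*)$. Then $(sI-A_\circ)X(s)-v(s_*)\in\mathrm{ran}\,B_\circ$. The polynomial vector $(v(s_*)-v(s))/(s-s_*)$ satisfies the same condition, and its entry with index $0$ vanishes. Therefore
\[
X(s)=\frac{v(s_*)-v(s)}{s-s_*}+X_0(s)v(s).
\]
Since $n$ is even, $a^TB_\circ=0$. Hence $a^TA_\circ v(s)=s\chi(s)$ and $2\sqrt n\,c^Tv(s)=(s-s_*)\chi(s)$. It follows that $\ep h_i=-fg_i$, where
\[
f(s)=\frac{\ep\,e^{-ns_*^2/2}}{2\sqrt n}\,\chi(s),\qquad g_i(s)=1-(s-s_*)X_0(s).
\]
The function $g=g_1g_2$ has no poles in $\C_+$, it satisfies $g(s_*)=1$, and~\eqref{eq:det} equals $1-f^2g$.

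Now we regard these functions as functions of $\zeta\in\D$, through $s=s_*(1+\zeta)/(1-\zeta)$. Means over $|\zeta|=1$ become Poisson integrals at $s_*$. By Proposition~\ref{prop:potential}, the mean of $U/2$ over $|\zeta|=1$ is $s_*^2/2+\gamma$. Its mean over $|\zeta|=1/2$ is $s_*^2/2+\gamma-\gamma_1$, where the absolute constant $\gamma_1>0$ is the mean of $\psi$ over that circle. Lemma~\ref{lem:chi} and $|\chi|\le\sqrt n\,|v|$ give $|f(s_*)|\le1$ and
\begin{equation}\label{eq:means}
\log M_1(f)\ge\log\ep+\gamma n-C\log n,\qquad \log M_{1/2}(f)\le\log\ep+(\gamma-\gamma_1)n.
\end{equation}
Thus $\mu\ge\gamma_1n-C\log N$. So there is an absolute constant $C_1$ such that $n\ge C_1\log N$ implies $\mu\ge\gamma_1n/2\ge72\log N$. In this case Lemma~\ref{lem:omit} gives $M_1(f)\le3N^{144/\gamma_1}$, and the claim follows from~\eqref{eq:means}. If $n<C_1\log N$, then $\ep\le1\le N^{\gamma C_1}e^{-\gamma n}$.
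\end{proof}

\begin{remark}\quad
\begin{enumerate}[a)]
\item Let $(2n)^{C_0}e^{-\gamma n}<\ep\le1$. For all weights $Q$, $R$ the naive closed loop of the coupled system has an eigenvalue in $\C_+$. Almost all trajectories then tend to infinity, so the system is not even kept in a bounded neighborhood of the origin. By linearization, the origin is also unstable under all local $C^1$ feedbacks which stabilize the origin of the uncoupled system.
\item The largest stability radius attainable by state feedback is characterized through Riccati equations in~\cite{HPT}. A sufficient condition for exceeding a radius $\beta$, namely $d(A,\beta B/\|B\|)>\beta$, is given in~\cite{RC}; it can hold only if $A$ is already stable. An upper bound on the attainable radius would provide a destabilizing perturbation for each feedback separately. Theorem~\ref{thm:lower} provides one real coupling for all of them.
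\item Chains of integrators are known to be hard to control. The exponentially hard chains in~\cite[Theorem~3]{TP} have constant weights and a distance to uncontrollability of order $1/n$, which corresponds to an exponent of order $1/\tau$. We are not aware of an earlier example with an exponent of order $1/\tau^2$.
\end{enumerate}
\end{remark}

% === SHARPNESS ===
\section{The coupling threshold and the number of subsystems}\label{sec:sharp}

The two preceding sections combine to give our main result.

\begin{theorem}\label{thm:main}
As $\tau\to0$,
\[
\log\frac1{\ep_*(\tau)}=\frac\gamma{\tau^2}+\bigo\Big(\frac1\tau\Big).
\]
The same formula holds if only $Q=I$, $R=I$ are admitted in Definition~\ref{def:threshold}, and also if only systems with two single-input subsystems are admitted.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, unit weights give $r(A_{cl})\ge\exp(-\gamma/\tau^2-C/\tau)$, and their naive feedback tolerates every coupling of smaller norm. Conversely, let $n$ be the largest even integer with $n\le\tau^{-2}$. Example~\ref{ex:chain} is then $\tau$-stabilizable. For small $\tau$ we may take $\ep=2(2n)^{C_0}e^{-\gamma n}\le1$ in~\eqref{eq:coupling}, and by Theorem~\ref{thm:lower} every naive feedback fails. Here $\log(1/\ep)=\gamma/\tau^2+\bigo(\log(1/\tau))$.
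\end{proof}

Moreover, the exponent in Theorem~\ref{thm:upper} is sharp for each of the three quantities.

\begin{corollary}
For Example~\ref{ex:chain} with unit weights and large even $n$, each of $\|P\|$, $r(A_{cl})^{-2}$ and $\sep(A_{cl},-A_{cl}^T)^{-1}$ is at least $n^{-C}e^{2\gamma n}$.
\end{corollary}
\begin{proof}
The matrices $A_{cl}$ and $\mathrm{diag}(A_{cl},A_{cl})$ have the same stability radius, so $r(A_{cl})\le(2n)^{C_0}e^{-\gamma n}$ by Theorem~\ref{thm:lower}. Now~\eqref{eq:rY}, with $\tau^{-2}=n$ and $T\le Cn^2$, gives $\|Y\|\ge n^{-C}e^{2\gamma n}$. It remains to note that $Y\le P$, and that $A_{cl}^TY+YA_{cl}=-I$ implies $\fnorm{Y}\le\sqrt n/\sep(A_{cl},-A_{cl}^T)$.
\end{proof}

In contrast to the naive feedback, the optimal value function of the coupled system is under control on the whole range $\|\delta A\|<\tau$, independently of the number of subsystems.

\begin{corollary}
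Let the subsystems be $\tau$-stabilizable, $Q=I$, $R=I$ and $\|\delta A\|<\tau$. With $\tau'=(\tau-\|\delta A\|)/(1+\|\delta A\|)$ it holds that
\[
\|P(A+\delta A)\|\le\exp\big(2\gamma/\tau'^2+C/\tau'\big).
\]
\end{corollary}
\begin{proof}
Dividing $A+\delta A$ and $B$ by $1+\|\delta A\|$ produces a $\tau'$-stabilizable pair, and multiplies the solution of~\eqref{eq:ric} by $1+\|\delta A\|$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
The coupling-adapted norm of~\cite{KJ} is $\|\delta A\|_C=\max_{i,j}\fnorm{\delta A_{i,j}}$. If every block row and block column has at most $\nu$ nonzero blocks, then $\|\delta A\|\le\nu\|\delta A\|_C$. For~\eqref{eq:coupling} the two norms agree. Hence, for fixed $\nu\ge1$, Theorem~\ref{thm:main} holds in this norm too.
\end{remark}

% === DISCRETE TIME ===
\section{The coupling threshold --- discrete time}\label{sec:discrete}

Now let $x_{t+1}=(A+\delta A)x_t+Bu_t$. Here $P$ solves the discrete Riccati equation, $A_{cl}=A-B(R+B^TPB)^{-1}B^TPA$, and the stability radius refers to the unit circle. Since time cannot be rescaled, the size of the matrices enters the constant. Fix $\alpha>1$, and define $\ep_*^{\#}(\tau)$ as in Definition~\ref{def:threshold}, for subsystems with
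\begin{equation}\label{eq:classd}
\|A_i\|\le\alpha,\qquad\|B_i\|\le\alpha,\qquad\min_{|s|\ge1}\sigma_{\min}\big([A_i-sI,\ B_i]\big)\ge\tau .
\end{equation}
In this section all constants may depend on $\alpha$.

\begin{theorem}
Let $\gamma^\#=\alpha^2\log\alpha-(\alpha^2-1)/2$. Under~\eqref{eq:classd}, with $0<\tau\le1$ and unit weights, $\|P\|$ and $r(A_{cl})^{-2}$ are at most $\exp(2\gamma^\#/\tau^2+C/\tau)$. Moreover, as $\tau\to0$,
\[
\log\frac1{\ep_*^\#(\tau)}=\frac{\gamma^\#}{\tau^2}+\bigo\Big(\frac1\tau\Big).
\]
\end{theorem}
\begin{proof}
\emph{The bound on $P$.} Along an optimal trajectory, $p_t=Px_t$ satisfies $p_t=x_t+A^Tp_{t+1}$ and $u_t=-B^Tp_{t+1}$. Put $\hat p(s)=\sum_{t\ge0}p_{t+1}s^t$, $\hat z(s)=\sum_{t\ge0}(x_t,u_t)s^t$ and $\xi=Jp_0$. Then
\begin{equation}\label{eq:bdryd}
\xi=G(s)\hat p(s)+\hat z(s),\qquad|s|=1.
\end{equation}
Take $\eta$ and $\rho$ from Lemma~\ref{lem:curv} on $|s|\ge1$, where $\sigma(s)\ge\max\{\tau,|s|-\alpha\}$. The identity $G^*\rho=0$ reads $\bar sJ^T\rho=[A,\ B]\rho$, so $|J^T\rho|\le\min\{1,2\alpha/|s|\}\,|\rho|$. Define
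\[
\kappa(t)=\frac{\min\{1,2\alpha/t\}^2}{\max\{\tau,t-\alpha\}^2},\qquad
\Psi(s)=2\int_1^\infty t\kappa(t)\log\min\{t,|s|\}\,dt .
\]
Then $\Delta\Psi=-2\kappa(|s|)$. Since $2\int_1^\alpha t\log t\,dt=\gamma^\#$, we have $0\le\Psi\le\gamma^\#/\tau^2+C/\tau=:\Psi_0$. As before, $|\rho|^2e^{-2\Psi}$ is bounded and subharmonic, and it is dominated by the Poisson integral of $|\hat z|^2$. Hence
\[
|\rho(s)|^2\le e^{2\Psi_0}\,\frac{|s|+1}{|s|-1}\,V,\qquad|s|>1.
\]
We have $\oint_{|s|=1}\hat p\,ds=0$, so Stokes' formula on large annuli gives
\[
-2\pi i\,p_0=\oint_{|s|=1}G^+\hat z\,ds+2i\int_{|s|>1}\bar\partial\eta\,dS .
\]
Here $|\bar\partial\eta|\le C\tau^{-2}|s|^{-3}|\rho|$ by Lemma~\ref{lem:curv}. Thus $|p_0|\le C\tau^{-2}e^{\Psi_0}\sqrt V$, and $\|P\|\le C\tau^{-4}e^{2\Psi_0}$.

\emph{The bound on $r$.} Let $W_t=|x_t|^2+|p_t|^2$ and $Z_t=\sum_{l\ge t}W_l$, and note that $V\le W_0/2$. By~\eqref{eq:bdryd} and Parseval's identity, $\tau^2\sum_{t\ge1}|p_t|^2\le2|p_0|^2+2V\le3W_0$. Hence $Z_0\le5W_0/\tau^2$. The same holds at every time, so $Z_{t+1}\le(1-\tau^2/5)Z_t$. Together with $|x_t|^2\le V$ this yields
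\[
\|A_{cl}^t\|\le\min\big\{\|P\|^{1/2},\ 3\tau^{-1}(1+\|P\|)e^{-\tau^2t/10}\big\}.
\]
Therefore $1/r(A_{cl})\le\sum_t\|A_{cl}^t\|\le C\tau^{-4}\|P\|^{1/2}$. This also proves the lower bound on $\ep_*^\#$.

\emph{The example.} Take two copies of $(\alpha A_\circ,\alpha B_\circ)$ with $n=\lfloor\alpha^2/\tau^2\rfloor$. They satisfy~\eqref{eq:classd} by~\eqref{eq:ccr}. Let $j=\lfloor n/\alpha^2\rfloor$ and $l=n-j$, and let both coupling blocks be $\ep\,e_{n-1}e_j^T$, where $e_0,\ldots,e_{n-1}$ are the unit vectors. A static feedback changes only the last row of $\alpha A_\circ$. So the closed loop matrices $\mathcal A_i$ satisfy $e_j^T\mathcal A_i^te_{n-1}=0$ for $t<l-1$, and
\[
e_j^T\mathcal A_i^{l-1}e_{n-1}=\Gamma:=\prod_{m=j+1}^{n-1}\alpha\sqrt{m/n},\qquad
\log(\alpha\Gamma)\ge n\int_{\alpha^{-2}}^1\log(\alpha\sqrt t)\,dt=\frac{n\gamma^\#}{\alpha^2}.
\]
Thus $h_i(s)=e_j^T(sI-\mathcal A_i)^{-1}e_{n-1}=\Gamma s^{-l}(1+\bigo(1/s))$. Taking logarithms in~\eqref{eq:det} near $s=\infty$ and comparing the coefficients of $s^{-2l}$, we find
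\[
\mathrm{tr}\,\mathcal A^{2l}-\mathrm{tr}\,\mathcal A_1^{2l}-\mathrm{tr}\,\mathcal A_2^{2l}=2l\,\ep^2\Gamma^2 .
\]
If all three matrices are stable, the left hand side is at most $4n$. So every naive feedback fails for $\ep>\sqrt{2n}/\Gamma$, which proves the upper bound on $\ep_*^\#$.
\end{proof}

% === CONCLUSIONS ===
\section{Conclusions}

For normalized subsystems at distance $\tau$ from unstabilizability, weak coupling has two very different scales. The optimal value function is bounded, uniformly in the number of subsystems, at every coupling strength below $\tau$. A stabilizing naive feedback can be guaranteed only up to $\exp(-\gamma/\tau^2+\bigo(1/\tau))$. In the worst case, redefining the quadratic costs does not improve this exponent, even if the coupling is known.

Our extremal subsystems have dimension about $\tau^{-2}$, and we do not claim sharpness for subsystems of bounded dimension. We have also not determined the size of the second term in the exponent. Finally, it remains open whether nonlinear local feedbacks can keep the example of Section~\ref{sec:example} near the origin; smooth ones cannot make the origin stable both with and without the coupling.

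\section{Appendix}

\noindent\textbf{Proof of Proposition~\ref{prop:potential}:}
\begin{proof}
a) We have $U(s)=1+\frac2\pi\int_\D\log|s-w|\,dS(w)$. The Poisson integral of $\log|i\omega-w|$ at $s\in\C_+$ is $\log|s-w|$ if $\Re w<0$, and $\log|s+\bar w|$ if $\Re w>0$. Integration over $w\in\D$ gives the claim.

b) Write
\[
\Lambda(s,w)=\frac12\log\Big(1+\frac{4\,\Re s\,\Re w}{|s-w|^2}\Big).
\]
This decreases in $|\Im s-\Im w|$, and the vertical sections of $\D\cap\C_+$ are intervals centered on the real axis. Hence $\psi(s)\le\psi(\Re s)$. For real $s\ge1$ and $|w|\le1$, the quotient $|s-w|^2/s$ increases in $s$, so $\psi$ decreases on $[1,\infty)$. For $0<s\le1$, part~a) gives
\[
\psi(s)+\frac{s^2}2=\frac1\pi\int_0^1\frac{s\,\omega^2}{s^2+\omega^2}\,d\omega+\frac1\pi\int_1^\infty\frac{s\,(1+2\log\omega)}{s^2+\omega^2}\,d\omega .
\]
The first integral is $s-s^2(\pi/2-\arctan s)$, and the second is $\arctan s+2\int_0^st^{-1}\arctan t\,dt$. This is the stated formula. It is continuous and tends to $0$ as $s\to0$, so the maximum is attained.
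\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:decay}:}
\begin{proof}
Along an optimal trajectory, $|x(t)|^2=-2\int_t^\infty x^T(Ax+Bu)\,dt'\le3V(x_0)$. This is the first bound.

For the second, let $p=Px$, $W=|x|^2+|p|^2$ and $Z(t)=\int_t^\infty W\,dt'$. Note that $V=x_0^Tp_0\le W(0)/2$. Extend $p$ by $p(t)=e^tp_0$ for $t<0$. Since $\sigma\ge\tau$ on $i\R$, Plancherel's theorem and~\eqref{eq:costate} give
\[
\tau^2\int_\R|p|^2dt\le\int_\R\big(|\dot p+A^Tp|^2+|B^Tp|^2\big)dt\le V+\tfrac52|p_0|^2\le3W(0).
\]
Adding $\int_0^\infty|x|^2dt\le V$, we get $Z(0)\le4W(0)/\tau^2$. The same holds at every time, i.e.\ $Z\le-4\dot Z/\tau^2$. Hence $Z(t)\le4\tau^{-2}W(0)e^{-\tau^2t/4}$.

For $t\ge0$ the pair $(x,p)$ solves $\dot x=Ax-BB^Tp$, $\dot p=-x-A^Tp$, a system whose matrix has norm at most $2$. So $|\dot W|\le4W$, and therefore $W(t)\le4Z(t)$. With $W(0)\le(1+\|P\|)^2|x_0|^2$ we arrive at
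\[
|x(t)|\le4\tau^{-1}(1+\|P\|)e^{-\tau^2t/8}|x_0|=e^{-\tau^2(t-T)/8}|x_0|.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:omit}:}
\begin{proof}
Let $\zeta_j$ be the zeros of $f$ in $\D$, counted with multiplicity, and let $\Theta(\zeta)=\prod_j\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}$. By Jensen's formula,
\[
\mu=\sum_j\log\frac1{\max\{|\zeta_j|,1/2\}}\le\sum_j(1-|\zeta_j|^2)\le n.
\]
The squared modulus of the $j$th factor of $\Theta$ is $1-(1-|\zeta_j|^2)(1-|\zeta|^2)/|1-\bar\zeta_j\zeta|^2$. Consequently,
\begin{equation}\label{eq:Theta}
|\Theta(\zeta)|\le e^{-\mu(1-|\zeta|)/4},\qquad\zeta\in\D.
\end{equation}

Consider the logarithmic derivative of $1-f^2g$,
\[
F=-\frac{f\,(2f'g+fg')}{1-f^2g}.
\]
It is a sum of at most $2N$ terms $\pm(\zeta-\lambda)^{-1}$ with $|\lambda|\ge1$. For $\zeta\in\D$ we have $|\zeta-\lambda|^{-1/2}\le\sqrt2\,\Re\big((1-\zeta/\lambda)^{-1/2}\big)$, and the right hand side is harmonic with value $\sqrt2$ at $0$. So the mean of $|F|^{1/2}$ over the unit circle is at most $2\sqrt2N$.

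Since $F$ contains the factor $f$, the rational function $F/\Theta$ has no poles in $\D$. Its poles on the unit circle are simple, so it belongs to the Hardy space $H^{1/2}$. Therefore $|F/\Theta|^{1/2}$ is dominated by the Poisson integral of its boundary values $|F|^{1/2}$. The Poisson kernel is at most $2/(1-|\zeta|)$, and with~\eqref{eq:Theta} we obtain
\[
|F(\zeta)|\le\frac{32N^2}{(1-|\zeta|)^2}\,e^{-\mu(1-|\zeta|)/4}.
\]

Put $\beta=36(\log N)/\mu$, so that $1/N\le\beta\le1/2$. For $|\zeta|\le1-\beta$ we get $|F(\zeta)|\le32N^4N^{-9}\le1$. Integration along radii shows that $|1-f^2g|\le e\,|1-f(0)^2|\le2e$ on this disc, hence $|f^2g|\le9$ there. Since $M_{1-\beta}(g)\ge|g(0)|=1$, it follows that $M_{1-\beta}(f)\le3$. A last application of Jensen's formula gives
\[
M_1(f)\le(1-\beta)^{-n}M_{1-\beta}(f)\le3e^{2n\beta}=3N^{72n/\mu}.\qedhere
\]
\end{proof}

\end{document}
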